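\documentclass[aps,prl,twocolumn,amsmath,amssymb]{revtex4}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\stm}[1]{\par\smallskip\noindent\textbf{#1.}}
\newcommand{\prf}{\par\smallskip\noindent\textit{Proof.} }
\newcommand{\done}{\hfill$\square$\par\smallskip}

\begin{document}

\title{Critical Fluctuations of Network Losses under Fractional Brownian Traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
We find the statistics of data losses in a critically loaded buffer of
capacity $L$ fed by fractional Brownian traffic with any Hurst index
$0<H<1$. For observation times $N\ll L^{1/H}$ we prove sharp asymptotics
for all moments of the lost volume; in particular, its variance-to-mean
ratio grows as $N^H$. On these time scales the losses have the
correlations of fractional noise with Hurst index $(1+H)/2$. At long
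times the ratio stays of order $L$ if $H\le1/2$ and grows without bound
if $H>1/2$. The known square-root laws for memoryless traffic are the
case $H=1/2$.
\end{abstract}

\maketitle

The robustness of complex networks is usually discussed in terms of
their topology, by asking what survives the removal of nodes or links
\cite{AB}. A communication network can also fail with all its links
intact. An overloaded router discards data, and congestion may spread
from it to other nodes \cite{Moreno}. The damage depends on how the
losses are grouped in time as well as on their average rate.

Yurkevich, Lerner, Stepanenko and Constantinou \cite{YLSC} described a
single buffer by a simple random walk between two reflecting boundaries.
They showed that at critical load the variance-to-mean ratio of the loss
over a time $N$ grows as $N^{1/2}$ before it saturates, and that losses a
time $M$ apart have correlations decaying as $M^{-1/2}$. They later found
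all moments in a diffusion model \cite{SCYL}. The long-time variance is
also known for Brownian input \cite{Williams}, and the mean loss for
L\'evy input \cite{Levy}. In all these models the arrivals have no
memory, so each overflow restarts the system.

Measured packet traffic is correlated over a wide range of scales
\cite{Leland}, and its standard model is fractional Brownian motion (fBm)
with Hurst index $H$ \cite{Norros}. For this input, the clustering of
rare high queue levels below critical load was analyzed in
Ref.~\cite{AG}. The mean loss at critical load can be read off from work
on the truncated variation of fBm \cite{TV}. To our knowledge, the laws
for the critical fluctuations and correlations have not been obtained for
any $H\ne1/2$.

In this Letter we obtain them for every $0<H<1$. At critical load, and on
times short compared with the time needed to fill the buffer, we prove
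that the two laws of Ref.~\cite{YLSC} become $N^H$ and $M^{H-1}$. We
identify the asymptotics of every moment, and find the normalized
correlation function in closed form, including its amplitude. We also
show that the variance-to-mean ratio fails to saturate precisely when
$H>1/2$.

The difficulty is that an overflow selects a rare history, which then
biases the future traffic. This history is an fBm held above a wall. The
persistence exponent $1-H$ \cite{Molchan} and the dimension $H$ of the
record set \cite{Records} suggest our exponents, but they do not give
joint probabilities of losses. Wall-conditioned fBm was discussed in
Ref.~\cite{ABK}. A two-sided hard-wall limit for $H<1/2$ was constructed
in Ref.~\cite{Monch}, and sharp persistence asymptotics appear in
Refs.~\cite{Monch,Sharp}. We claim no priority for such one-boundary
results, and prove directly the uniform estimates that we need. Our
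subject is the loss process, which involves both boundaries.

We let $S_t$ be the net input, that is, the volume that has arrived minus
the service offered. It is continuous on the real line, with $S_0=0$. The
queue length $\ell_t\in[0,L]$ obeys
\begin{equation}\label{sk}
 d\ell_t=dS_t+dI_t-dU_t ,
\end{equation}
where the unused service $I$ and the lost volume $U$ are continuous and
nondecreasing, and grow only when $\ell=0$ and $\ell=L$, respectively. In
the \emph{fluid model} $S_t=B_t+vt$, where $B$ is the fBm with covariance
\[
 K(s,t)=\tfrac12\left(|s|^{2H}+|t|^{2H}-|t-s|^{2H}\right).
\]
In the \emph{slotted model} this input is interpolated linearly between
integer times. With $\xi_n=S_n-S_{n-1}$, the queue and the loss $u_n$ in
slot $n$ then satisfy
\begin{equation}\label{rec}
\begin{aligned}
 \ell_n&=\min\{L,(\ell_{n-1}+\xi_n)^+\},\\
 u_n&=(\ell_{n-1}+\xi_n-L)^+ .
\end{aligned}
\end{equation}
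With independent $\xi_n=\pm1$ this would be the model of
Ref.~\cite{YLSC}. The critical point is $v=0$, and we work in the window
\begin{equation}\label{win}
 |v|\le AN_0^{H-1},\qquad N_0\equiv L^{1/H},
\end{equation}
with $A$ arbitrary but fixed.

For a given initial value, Eq.~(\ref{sk}) has a unique solution. It
depends continuously on $S$ under uniform convergence on compact
intervals \cite{Harrison}, so comparisons valid for Eq.~(\ref{rec}) carry
over to it. Raising the initial value raises the queue and adds between
$0$ and $L$ to the subsequent loss. All solutions merge once $S$ has
moved by more than $L$, since by then the lowest has reached $L$ or the
highest has reached $0$. For $S$ unbounded in the past there is thus a
unique solution on the whole line, again continuous in $S$. We use this
stationary solution throughout.

The loss in a window is $\cL_N(M)=U_{M+N}-U_M$, and $\cL_N=\cL_N(0)$. As
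in Ref.~\cite{YLSC}, we study the mean rate, the compressibility and the
correlation function,
\begin{gather*}
 \lambda=\av{\cL_N}/N,\qquad \chi_N=\Var\cL_N/\av{\cL_N},\\
 R_2(N,M)=\Cov\bigl(\cL_N(0),\cL_N(M)\bigr)/\Var\cL_N .
\end{gather*}
The amplitudes are expressed through one random variable. Condition $B$
to be negative on $[-a',-a]$, and let $a\to0$, $a'\to\infty$. We will see
that $\max_{[0,1]}B$ has a limit in law, $\zeta$, whose moments
$m_k=\av{\zeta^k}$ are finite and positive. They depend only on $H$.

Below, $\sim$ means that the ratio tends to $1$, and $\asymp$ means that
it lies between positive constants $c$ and $C$. Constants may depend on
$H$, $A$ and the order of a moment; other dependence is shown by a
subscript.

\stm{Theorem} \emph{Let $0<H<1$ and assume Eq.~(\ref{win}). In the
slotted model take $L\ge1$ and integer $N,M$.}

(i) \emph{In both models $\lambda\asymp L^{1-1/H}$.}

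(ii) \emph{In the fluid model with $v=0$, for all sufficiently large
$N/N_0$,}
\begin{equation}\label{long}
 \chi_N\asymp L\,(N/N_0)^{\max(2H-1,\,0)} .
\end{equation}

(iii) \emph{Let $N/N_0\to0$, with $N\to\infty$ in the slotted model. If
$\phi\in C^1[0,\infty)$, $\phi(0)=0$ and $\phi'$ grows at most
polynomially, then}
\begin{equation}\label{law}
 \frac{\av{\phi(\cL_N/N^H)}}{\lambda N^{1-H}}\to
 \int_0^1\av{\phi'(t^H\zeta)}\,dt .
\end{equation}
\emph{In particular, for every integer $k\ge1$,}
\begin{align}
 \av{\cL_N^k}&\sim\frac{k\,m_{k-1}}{1+(k-1)H}\,\lambda N^{1+(k-1)H},
 \label{mom}\\
 \chi_N&\sim\frac{2m_1}{1+H}\,N^H .\label{chi}
\end{align}

(iv) \emph{Let $M\ge N$ and $M/N_0\to0$. In the fluid model with $v=0$,
uniformly in $x=M/N$,}
\begin{equation}\label{R2}
 R_2\sim\tfrac12\left[(x+1)^{1+H}-2x^{1+H}+(x-1)^{1+H}\right].
\end{equation}
\emph{For bounded $x$ this holds throughout the window (\ref{win}), and
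also in the slotted model as $N\to\infty$.}
\smallskip

Parts (iii) and (iv) are the main results. Part (i), known in substance
at $v=0$ \cite{TV}, fixes the normalization.

We start by writing a loss as an exit problem for the reversed input. The
process $X_t=-B_{-t}$ is again an fBm, whose positive times describe the
past. Put $W_k=-S_{-k}=X_k+vk$. In the slotted model, for $y\ge0$,
\begin{equation}\label{exit}
 u_0>y\iff
 \begin{array}{l}
 (W_k)_{k\ge1}\text{ first leaves}\\ (y,y+L]\text{ upwards}.
 \end{array}
\end{equation}
Indeed, set $x_k=L+y-W_k$, so that $u_0>y$ means $\ell_{-1}>x_1$. The
statement $\ell_{-k}>x_k$ is true if $x_k<0$ and false if $x_k\ge L$.
Otherwise, by Eq.~(\ref{rec}), it is equivalent to
$\ell_{-k-1}>x_{k+1}$. This proves Eq.~(\ref{exit}). It also shows that
enlarging the buffer can only reduce the loss in each slot. By
continuity, the fluid measure $dU$ is nonincreasing in $L$ as well.

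To analyze this event, we introduce
\[
 Z_t=|t|^{-H}X_t,\qquad X^{(r)}_t=r^{-H}X_{rt},
\]
and the seminorm
\[
 \|X\|=\sup_{-1\le s<t\le1}|X_t-X_s|/|t-s|^{H/2}.
\]
A \emph{wall} is a finite set $D\subset(0,\infty)$ with a function $g$ on
it. Its height is at most $\kappa\ge0$ if $g(t)\le\kappa t^H$ on $D$. The
wall law $\mu_D$ is the law of $X$ given that $X>g$ on $D$, and
$\mu_D[F]$ denotes an average under it. The rescaling $X\to X^{(r)}$ maps
wall laws to wall laws of the same height. A \emph{test functional} is
either $\|X\|$ or a functional that is $1$-Lipschitz in the supremum norm
on $[-1,1]$.

We use Slepian's inequality, the log-concavity of Gaussian measures and
the Cameron--Martin formula \cite{Lifshits}. For
$h_b=b^{-H}K(b,\cdot)$ with $b>0$, the last reads
\begin{equation}\label{CM}
 \av{\Phi(X+\eta h_b)}=\av{\Phi(X)\,e^{\eta Z_b-\eta^2/2}} .
\end{equation}
Note that $h_b>0$ on $(0,\infty)$ and $h_b\ge b^H/2$ on $[b,\infty)$. We
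also use the \emph{innovation property} \cite{MVN}: for $t\ge0$,
$B_{t+r}$ is a sum of two terms, one of which is a centered Gaussian of
standard deviation $cr^H$, independent of the other term and of
$(B_s)_{s\le t}$ jointly. The same holds for $X$.

The first step is to show that distant scales decouple under any wall.

\stm{Lemma 1} \emph{There is $\gamma=\gamma(H)\in(0,H/2]$ with the
following property. Let $\mu$ be a wall law and $F$ a test functional.
Let $G$ be a function of finitely many $Z_t$, $0<b\le t\le b'$, that is
$1$-Lipschitz in the maximum norm. Then}
\begin{gather}
 |\Cov_\mu(F,G)|\le6\min\{b^{-\gamma},(b')^{\gamma}\},\label{cov}\\
 \mu\bigl(|F-\mu[F]|>x\bigr)\le2e^{-x^2/4}.\label{conc}
\end{gather}

\prf We use the weighted covariance method of Helffer and Ledoux
\cite{HL} in logarithmic time. Up to a constant factor,
\[
 X_t=\int_0^\infty
 \frac{(1-\cos\omega t)\,d\beta_1(\omega)+\sin\omega t\,d\beta_2(\omega)}
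 {\omega^{H+1/2}}
\]
with independent Brownian motions $\beta_1,\beta_2$. The integrals of
$1-\cos\omega$ and $\sin\omega$ against $\omega^{-z-1}d\omega$ equal
$\pi/[2\Gamma(1+z)]$ divided by $\sin(\pi z/2)$ and $\cos(\pi z/2)$,
respectively. Parseval's identity on the line $z=H+ik$ therefore gives
\begin{gather*}
 \av{Z_sZ_t}=\int|s/t|^{ik}\,[f_-(k)+\operatorname{sgn}(st)f_+(k)]\,dk,\\
 f_\pm(k)=\frac{c\,(\cosh\pi k\pm\cos\pi H)^{-1}}
 {\Gamma(1+H+ik)\,\Gamma(1+H-ik)} .
\end{gather*}
In the strip $|\mathrm{Im}\,k|\le\frac12\min(H,1-H)$ both functions are
analytic, and $|f_\pm(k)|\asymp(1+|k|)^{-1-2H}$ by Stirling's formula. By
Cauchy's estimate we can fix $\gamma$ so small that, for real $k$,
replacing $k$ by $k+i\gamma$ or $k-i\gamma$ changes $f_\pm(k)$ by at most
$f_\pm(k)/4$.

We may assume that $F$ depends on a finite grid containing $0$: restrict
the seminorm to the grid, or interpolate the path linearly. Refining the
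grid recovers $F$ by dominated convergence. Let $\Sigma$ be the
covariance matrix of all the $Z_t$, $t\ne0$, that enter $F$, $G$ or the
wall. Write $|a|_\pm^2=a\cdot\Sigma^{\pm1}a$, and let $w$ be the diagonal
matrix with entries $w_t=|t|^\gamma$, or else the one with entries
$w_t=|t|^{-\gamma}$. Shifting the $k$ contour and applying the
Cauchy--Schwarz inequality gives
\[
 |a\cdot(w\Sigma w^{-1}-\Sigma)a'|\le\tfrac14|a|_+|a'|_+ .
\]
Thus $w\Sigma w^{-1}=\Sigma^{1/2}(1+\Delta)\Sigma^{1/2}$, where $\Delta$
has operator norm at most $1/4$. Inverting, we obtain
\begin{equation}\label{acc}
 a\cdot w\Sigma^{-1}w^{-1}a\ge\tfrac12|a|_-^2 .
\end{equation}

Mollify $F$ and $G$, and replace the indicator of the wall by $e^{-V}$,
where
\[
 V(z)=\sum_{t\in D}\ln\bigl[1+e^{\theta(g(t)t^{-H}-z_t)}\bigr].
\]
Our bounds will be uniform in these approximations, which are removed at
the end ($\theta\to\infty$). The Hessian $V''$ is bounded, diagonal and
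nonnegative. Let $\mathcal A=\nabla^*\nabla\ge0$ in $L^2(\mu)$, acting on
each component of a vector field. The Helffer--Sj\"ostrand identity
\cite{HS} states that
\begin{gather*}
 \Cov_\mu(F,G)=\mu[Q\cdot\nabla G],\\
 (\mathcal A+\Sigma^{-1}+V'')Q=\nabla F .
\end{gather*}
Pair the second equation with $w^2Q$. The terms containing $\mathcal A$
and $V''$ are nonnegative, so Eq.~(\ref{acc}) yields
$\frac12\mu[|wQ|_-^2]\le\mu[|wQ|_-|w\nabla F|_+]$. Consequently,
\begin{equation}\label{BL}
 |\Cov_\mu(F,G)|\le2\sup|w\nabla F|_+\,\sup|w^{-1}\nabla G|_+ .
\end{equation}

Since $\sum_t|\partial_tG|\le1$ and $\Sigma_{tt}=1$, the last factor is
at most $b^{-\gamma}$ for one choice of $w$ and $(b')^\gamma$ for the
other. The differential of $F$ lies in the convex hull of the linear
forms $\pm(X_t-X_s)/|t-s|^{H/2}$, $|s|\le|t|\le1$. With the convention
$w_0X_0=0$, the standard deviation of $w_tX_t-w_sX_s$ is at most
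\[
 \frac{|t-s|^H}{|t|^{H/2}}+\gamma\int_{|s|}^{|t|}x^{H/2-1}dx
 \le3|t-s|^{H/2}.
\]
Hence $|w\nabla F|_+\le3$, and Eq.~(\ref{BL}) gives Eq.~(\ref{cov}).

Without the weight, $|\nabla F|_+^2\le2$. In the coordinates
$\Sigma^{-1/2}z$, the potential of $\mu$ has Hessian at least $1$. Under
such a measure a function with Lipschitz constant $\sigma$ deviates from
its mean by more than $x$ with probability at most
$2e^{-x^2/2\sigma^2}$ \cite{Ledoux}. This is Eq.~(\ref{conc}).\done

We can now remove the parts of a wall at very short and very long times.

\stm{Lemma 2} \emph{Let a wall have height at most $\kappa$, and let
$m\ge0$ be an integer. If $D'\subset D$ and $D\setminus D'$ avoids
$[2^{-m},2^m)$, then for every test functional}
\begin{equation}\label{tel}
 |\mu_D[F]-\mu_{D'}[F]|\le C_\kappa2^{-\gamma m/3}.
\end{equation}
\emph{Moreover, for every $r>0$,}
\begin{equation}\label{exp}
 \mu_D\bigl[\exp\|X^{(r)}\|\bigr]\le C_\kappa .
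\end{equation}

\prf Add the nonempty blocks $J=(D\setminus D')\cap[2^j,2^{j+1})$ one at
a time. Let $\mu$ be the law before a block is added, and
$Y=\min_J(Z_t-g(t)t^{-H})$. The mean of $F$ changes by
$\Cov_\mu(F,1_{Y>0})/\mu(Y>0)$. Covariances at positive times are
positive, so Slepian's inequality and scaling give
\[
 \mu(Y>1)\ge P\bigl(\min\nolimits_{[1,2]}Z>\kappa+1\bigr)=c_\kappa,
\]
and $c_\kappa>0$ by Eq.~(\ref{CM}). The function $\mu(Y>x)$ is
log-concave. For $0<\eta\le1$ it follows that
$\mu(Y>\eta)\ge c_\kappa^\eta\,\mu(Y>0)$, and so
$\mu(0<Y\le\eta)\le C_\kappa\eta$.

Replace $1_{Y>0}$ by $\min(1,Y^+/\eta)$. Applying Eq.~(\ref{cov}) to this
function, and the Cauchy--Schwarz inequality with Eq.~(\ref{conc}) to the
error, we get
\[
 |\Cov_\mu(F,1_{Y>0})|\le C2^{-\gamma|j|}/\eta+C_\kappa\sqrt\eta .
\]
Taking $\eta=2^{-2\gamma|j|/3}$ and summing over $j$ proves
Eq.~(\ref{tel}). The case $m=0$, $D'=\emptyset$ bounds $\mu_D[\|X\|]$.
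Then Eq.~(\ref{conc}) and rescaling give Eq.~(\ref{exp}).\done

This lemma defines $\zeta$. The function $P(\min_{[a,a']}X>x)$ is
positive and log-concave on the real line, hence continuous. Consider
walls on $[a,a']$ whose mesh tends to zero and for which $g\to0$
uniformly. Their laws thus converge in total variation to the law of $X$
conditioned to be positive on $[a,a']$. By Eq.~(\ref{tel}), these
conditioned laws are Cauchy in the Kantorovich metric on $C[-1,1]$ as
$a\to0$ and $a'\to\infty$. We call their limit $\mu^\uparrow$, and
$\zeta$ is $\max_{[0,1]}B$ under $\mu^\uparrow$.

The moments of $\zeta$ are finite by Eq.~(\ref{exp}). For any wall with
$g=0$, the innovation property and Jensen's inequality give
$\mu_D[B_1^+]\ge\av{(c\mathcal N-C)^+}>0$, where $\mathcal N$ is a
standard Gaussian. Hence $m_k>0$. Truncating a wall to $[2^{-m},2^m]$ and
using Eq.~(\ref{tel}) once more, we also find that
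\begin{equation}\label{lim}
 \mu_{\{1/n,\,2/n,\dots,\,b/n\}}\to\mu^\uparrow\quad\text{weakly},
\end{equation}
whenever $n\to\infty$, $b/n\to\infty$, the heights are bounded and
$g\to0$ locally uniformly.

We turn to the mean loss in the slotted model. For $n\le N_0$, the event
$E_n^y=\{W_1,\dots,W_n>y\}$ is a wall of height at most $y+A$. Write
$E_n=E_n^0$. We bound its probability by the running-maximum argument of
Ref.~\cite{AGP} and a shift as in Ref.~\cite{AD}. The nonincreasing
sequence $q_j=\av{(\min_{i\le j}W_i)^+}$ gives the mean increments of the
running maximum of $S$. Thus $nq_n\le\av{\max_{[0,n]}S}\le Cn^H$. On the
other hand, Eqs.~(\ref{CM}) and (\ref{exp}) with Jensen's inequality give
\[
 2q_n\ge P(X-h_1\in E_n)=\av{e^{-X_1-1/2}1_{E_n}}\ge cP(E_n).
\]
Therefore
\begin{equation}\label{pers}
 P(E_n)\le Cn^{H-1},\qquad n\le N_0 .
\end{equation}

The exit in Eq.~(\ref{exit}) may occur well before time $N_0$. To control
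this, for $r=1,2,4,\ldots\le N_0$ let
\[
 \Omega_r=E_r\cap\{\max\nolimits_{j\le2r}W_j>L\}.
\]
By Eq.~(\ref{exp}) and Markov's inequality of order $2/H$, we have
$P(\Omega_r|E_r)\le C(r/N_0)^2$. Let
$\Theta=(1+|W_1|+\|X^{(n)}\|)^p$, with any $n\ge1$ and $p\ge0$. By
Eq.~(\ref{exp}), its second moment given $E_r$ is bounded. The
Cauchy--Schwarz inequality and Eq.~(\ref{pers}) give
\begin{equation}\label{early}
 \av{\Theta1_{\Omega_r}}\le Cr^H/N_0 .
\end{equation}
The event $u_0>0$ is covered by $E_{\lfloor N_0\rfloor}$ and the
$\Omega_r$, so that
\begin{equation}\label{all}
 \av{\Theta1_{u_0>0}}\le CN_0^{H-1}.
\end{equation}
Since $u_0\le|W_1|$, this shows that $\lambda\le CN_0^{H-1}$. Conversely,
for $n=\lceil N_0\rceil$ we have $n\lambda\ge\av{(S_n-L)^+}\ge cL$. This
proves (i) for the slotted model.

To pass to the fluid model we need a pathwise bound. The loss of a buffer
that is empty at time $0$ is the upward truncated variation \cite{TV},
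\begin{equation}\label{tv}
 \cL^0_N=\sup\sum\nolimits_i(S_{t_i}-S_{s_i}-L),
\end{equation}
taken over finite families of nonoverlapping intervals
$[s_i,t_i]\subset[0,N]$. Indeed, by Eq.~(\ref{sk}) each term is at most
the loss in its interval. Equality is attained by the intervals that run
from a last visit to $0$ to the last visit to $L$ before the buffer
empties again or time $N$ is reached. Also
$0\le\cL_N-\cL_N^0\le L$.

Let $\Lambda_N$ be the H\"older seminorm of order $H/2$ of
$N^{-H}S_{Nt}$ on $[0,1]$. At most $(N^H\Lambda_N/L)^{2/H}$ terms in
Eq.~(\ref{tv}) can be positive. If $N^H\Lambda_N<L$, the queue cannot
touch both boundaries, and then $\cL_N\le\max_{[0,N]}S$, with equality if
$\ell_0=L$. In all cases,
\begin{equation}\label{hold}
 \cL_N\le N^H\Lambda_N\bigl[1+(N^H\Lambda_N/L)^{2/H}\bigr].
\end{equation}

Now interpolate the fluid input with mesh $N/n$. After rescaling, this is
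a slotted model with observation time $n$ and the same values of $N/N_0$
and $vN_0^{1-H}$. By continuity and Eq.~(\ref{hold}), its $\cL_n/n^H$
converges to the fluid $\cL_N/N^H$, in law and with all moments. So (i)
holds for the fluid model too. For the same reason, it suffices to prove
(iii) for the slotted model along every admissible sequence of
parameters.

Next we treat the variance at long times, part (ii). By scaling take
$L=1$. We must show that $\Var\cL_N\asymp N^{\max(2H,1)}$, and may
replace $\cL_N$ by $\cL_N^0$ when convenient.

For the upper bound, restrict the endpoints in Eq.~(\ref{tv}) to a finite
grid, to be refined afterwards. The Gaussian Poincar\'e inequality bounds
the variance of the maximum by the mean of
$\Var\sum_i(B_{t_i}-B_{s_i})$, computed for fixed intervals and then
evaluated at the optimal family. For $H\ge1/2$, disjoint increments are
nonnegatively correlated, so this is at most $N^{2H}$. For $H<1/2$ they
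are negatively correlated, so it is at most
$\sum_i(t_i-s_i)^{2H}\le N+\nu$, where $\nu$ is the number of intervals.
Each optimal interval has increment at least $1$. Hence $\nu$ is at most
twice the loss of a buffer of capacity $1/2$, and $\av\nu\le CN$.

For the lower bound, note that $\cL_N-(I_N-I_0)=B_N-\ell_N+\ell_0$. By
the symmetry $B\to-B$, the two terms on the left have the same law. Thus
$2(\Var\cL_N)^{1/2}\ge N^H-1$, which suffices for $H\ge1/2$.

For $H<1/2$, take a smooth function $\psi_0$ supported in $(0,1)$ with
$\psi_0(1/2)=\lambda+3$, and let $\psi_i=\psi_0(\cdot-i)$ for
$0\le i<\lfloor N\rfloor$. Adding $\psi_i$ to the input raises the mean
loss in $[i,i+1]$ from at most $\lambda$ to at least $\lambda+2$, and
changes the later loss by at most $1$. The Cameron--Martin density
$\mathcal E_i$ of this shift therefore satisfies
$\Cov(\cL_N^0,\mathcal E_i)\ge1$. Further,
$\Cov(\mathcal E_i,\mathcal E_j)=e^{\alpha_{i-j}}-1$, where
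\[
 \alpha_j=c\int|\hat\psi_0(\omega)|^2|\omega|^{1+2H}\cos(j\omega)\,d\omega
 =O(j^{-2})
\]
by two integrations by parts. So $\Var\sum_i\mathcal E_i\le CN$, and the
Cauchy--Schwarz inequality gives $\Var\cL_N^0\ge cN$. This proves (ii).

In the intermediate regime we look at the system from a typical unit of
lost data. In the slotted model this means using the average
$\av{\cdots}_u=\av{u_0\cdots}/\lambda$.

\stm{Lemma 3} \emph{Under $\av{\cdots}_u$, every moment of $u_0$,
$\|X^{(n)}\|$ and $\cL_n/n^H$ is bounded uniformly for $1\le n\le N_0$.
If $n\to\infty$ and $n/N_0\to0$, then $\cL_n/n^H$ converges in law to
$\zeta$.}

\prf The bounds follow from (i) and Eqs.~(\ref{all}) and (\ref{hold}),
since $\Lambda_n\le C(1+\|X^{(n)}\|)$. If $u_0>0$, then $\ell_0=L$. Hence
$\cL_n=\max_{[0,n]}S$ unless $\Lambda_n\ge(N_0/n)^H$, an event whose
weight tends to zero. Also
\[
 n^{-H}\Bigl|\max_{[0,n]}S-\max_{[0,n]}B\Bigr|
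 \le\frac{\|X^{(n)}\|}{n^{H/2}}+A\Bigl(\frac n{N_0}\Bigr)^{1-H}\!.
\]
So it suffices to prove $\av F_u\to0$ for
\[
 F=f\bigl(n^{-H}\max\nolimits_{[0,n]}B\bigr)-\av{f(\zeta)},
\]
where $f$ is $1$-Lipschitz and $|f|\le1$. This is a test functional of
$X^{(n)}$. We have $\av{u_0F}=\int_0^\infty\av{F1_{u_0>y}}dy$, and
$P(u_0>y)\le C\lambda(1+y)^{-2}$ by Eq.~(\ref{all}). By dominated
convergence, we only need $\av{F1_{u_0>y}}=o(\lambda)$ for each fixed
$y>0$.

Fix $0<\delta<1/4$, and put $b=\lfloor\delta N_0\rfloor$,
$b'=\lfloor N_0/\delta\rfloor$ and
\[
 Y=\max_{b<k\le b'}\min\{W_{b+1},\dots,W_k,W_k-L\}-y .
\]
By Eq.~(\ref{exit}), $E_b^y\cap\{Y>0\}$ is contained in $\{u_0>y\}$. On
the rest of the latter event, the exit time is at most $b$ or exceeds
$b'$. In the first case some $\Omega_r$ with $r\le b$ occurs, and
Eq.~(\ref{early}) applies. In the second case $E_{\lfloor N_0\rfloor}$
occurs and $y<W_{b'}\le y+L$. Given $X$ up to time $N_0$, the last
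condition has probability at most $C\delta^H$ by the innovation property.
Thus both cases have probability at most $C\delta^H\lambda$. Writing
$\mu=P(\,\cdot\,|E_b^y)$ and using Eq.~(\ref{pers}), we obtain
\begin{equation}\label{split}
 |\av{F1_{u_0>y}}|/\lambda\le C\delta^H+C_\delta\,|\mu[F1_{Y>0}]| .
\end{equation}

In terms of $X^{(n)}$, the wall of $\mu$ is
$g(t)=yn^{-H}-vn^{1-H}t$. So $\mu[F]\to0$ by Eq.~(\ref{lim}).

It remains to decouple the event $Y>0$, which carries the effect of the
second boundary. This event is not convex, but it is increasing. If
$X\in E_b^y$ and $Y>-\eta b^H/2$, then $X+\eta h_b$ lies in
$E_b^y\cap\{Y>0\}$. For $0<\eta\le1$, Eqs.~(\ref{CM}) and (\ref{exp})
therefore give
\begin{align*}
 \mu(Y>-\eta b^H/2)&\le\mu[e^{\eta Z_b}1_{Y>0}]\\
 &\le\mu(Y>0)+C_y\eta .
\end{align*}
So $G=\min\{1,(1+2Y/(\eta b^H))^+\}$ is within $C_y\eta$ of $1_{Y>0}$ in
$L^1(\mu)$. It is a $C_\delta/\eta$-Lipschitz function of
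$Z_{b+1},\dots,Z_{b'}$. Lemma 1, applied to $X^{(n)}$, yields
\[
 |\mu[F1_{Y>0}]|\le|\mu[F]|+C_\delta\eta^{-1}(n/b)^\gamma+C_y\eta .
\]
Insert this into Eq.~(\ref{split}), and take first the limit in $n$ and
$N_0$, then $\eta\to0$, and finally $\delta\to0$.\done

To obtain (iii), build up $\cL_N$ by adding $u_N,u_{N-1},\dots,u_1$ in
turn, and sum the increments of $\phi$. By stationarity, the left side of
Eq.~(\ref{law}) equals
\begin{equation}\label{palm}
 \int_0^1\!dt\int_0^1\!ds\,
 \Bigl\langle\phi'\Bigl(\frac{\cL_{\lfloor tN\rfloor}+su_0}{N^H}\Bigr)
 \Bigr\rangle_u .
\end{equation}
By Lemma 3, the argument of $\phi'$ has bounded moments and converges in
law to $t^H\zeta$ for each $t>0$. This proves Eq.~(\ref{law}), and
$\phi(x)=x^k$ gives Eq.~(\ref{mom}). Finally,
$\lambda N\le CN^H(N/N_0)^{1-H}$ is negligible compared with $N^H$, which
gives Eq.~(\ref{chi}).

At $H=1/2$ the future is independent of the past, so $\zeta$ has the law
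of $|\mathcal N|$. Equation~(\ref{chi}) becomes
$\chi_N\sim\frac43\sqrt{2N/\pi}$, with the constant found in
Ref.~\cite{YLSC}, and Eq.~(\ref{mom}) gives the moments of
Ref.~\cite{SCYL}.

We now come to the temporal correlations. By stationarity, twice the
covariance in $R_2$ equals
\[
 \Var\cL_{M+N}-2\Var\cL_M+\Var\cL_{M-N}.
\]
For bounded $M/N$, Eq.~(\ref{R2}) thus follows from Eq.~(\ref{chi}). When
$M-N=o(N)$, the last term is negligible, since Eq.~(\ref{palm}) gives
$\av{\cL_n^2}\le C\lambda n^{1+H}$ for all $n\le N_0$.

For $M/N\to\infty$ the second difference cannot be taken from the
asymptotics alone. Here we use the monotonicity of the loss in $L$. In
the fluid model with $v=0$, define the pair measure
\[
 \rho_L(J)=\Bigl\langle\int_0^1U(t+J)\,dU_t\Bigr\rangle ,
\]
where $U(J)$ is the loss in a Borel set $J$. It is symmetric and locally
finite, and has no atom at $0$ because $U$ is continuous. For $s\ge1$,
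monotonicity and self-similarity give
\[
 \rho_L(sJ)\ge\rho_{s^HL}(sJ)=s^{2H-1}\rho_L(J).
\]
Take $L=1$ and write $\rho=\rho_1$. In the variable $\ln t$, the mass
that $t^{1-2H}\rho(dt)$ gives to an interval cannot decrease when the
interval moves to the right. Its distribution function is thus monotone
and midpoint convex, hence convex. It follows that $\rho$ has a density
$\varrho$ on $(0,\infty)$ such that $t^{2-2H}\varrho(t)$ is
nondecreasing.

We have $\av{\cL_N^2}=2\int_0^N\rho(0,t]\,dt$, with a monotone integrand.
So Eq.~(\ref{mom}) implies $\rho(0,t]\sim\lambda m_1t^H$ as $t\to0$. For
any $s>1$, the monotonicity just found gives
\[
 \frac{\rho(t/s,t]}{\int_{1/s}^1x^{2H-2}dx}\le t\varrho(t)\le
 \frac{\rho(t,st]}{\int_1^sx^{2H-2}dx}.
\]
Letting $t\to0$ and then $s\to1$, we find
\begin{equation}\label{dens}
 \varrho(t)-\lambda^2\sim\lambda Hm_1t^{H-1}.
\end{equation}
The left side is the covariance density of the losses. Integrating it
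over the two windows and dividing by
$\Var\cL_N\sim2\lambda m_1N^{1+H}/(1+H)$ gives Eq.~(\ref{R2}) uniformly
in $M/N$. This completes the proof of the theorem.

We have no closed form for $m_1$ when $H\ne1/2$, but it cancels from
$R_2$. In the critical fluid model, for $N\ll M\ll N_0$,
\begin{equation}\label{tail}
 R_2(N,M)\sim\frac{H(1+H)}2\Bigl(\frac NM\Bigr)^{1-H}.
\end{equation}
At $H=1/2$ this is $\frac38\sqrt{N/M}$, as in Ref.~\cite{YLSC}. The right
side of Eq.~(\ref{R2}) is the correlation function of fractional noise
with index $(1+H)/2$, which exceeds both $H$ and $1/2$. On these time
scales even negatively correlated traffic produces persistent losses.

The traffic need not be Gaussian if the large-buffer limit is taken
first. Let $\xi_n$ in Eq.~(\ref{rec}) be any stationary sequence such
that the finite-dimensional laws of $n^{-H}S_{nt}$ converge to those of
$B$, and $\av{|S_n|^p}\le C_pn^{pH}$ for all $p\ge1$. The critical walk
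of Ref.~\cite{YLSC} is an example. Such an $S$ is almost surely unbounded
in the past, since $P(|S_{-n}|\le x)\to0$ for every $x$. Kolmogorov's
criterion bounds all moments of $\Lambda_n$, and shows that
$S_{N_0t}/L$ converges in law to $B$, locally uniformly, as $L\to\infty$.

Let $N/N_0$ and $M/N_0$ tend to positive limits. By continuity of the
stationary solution and Eq.~(\ref{hold}), the pair $\cL_N(0)/L$,
$\cL_N(M)/L$ converges, in law and with all joint moments, to the
corresponding pair in the fluid model with $L=1$ and $v=0$. Therefore
Eqs.~(\ref{long})--(\ref{R2}) and (\ref{tail}) hold for this whole class
of traffic, with the same constants, provided that $L\to\infty$ before
$N/N_0$ and $M/N_0$ are made small or large.

In conclusion, we have determined the critical fluctuations of losses in
a single node for fractional Brownian traffic with any Hurst index. Below
the filling time $L^{1/H}$, all moments are governed by one random
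variable, and the buffer turns traffic of index $H$ into losses with the
correlations of index $(1+H)/2$. Beyond that time we have found the order
of the compressibility, though not its amplitude. It remains bounded only
for $H\le1/2$, so the saturation seen for memoryless arrivals is absent
when $H>1/2$.

\end{document}
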